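\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmI}{\mathrm{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Bend}{\calB^{\mathrm{end}}}
\newcommand{\Tend}{T^{\mathrm{end}}}

\begin{document}

\title{A short proof that the reversibility check unbiases\\ Hamiltonian Monte Carlo algorithms}
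\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo (HMC) methods for nonseparable Hamiltonians use implicit integrators. The routine which solves the implicit equations may fail, or may not retrace its steps once the momenta are reversed. Lelièvre, Santet and Stoltz proved that rejecting all such moves makes HMC and generalized HMC unbiased for every time step. Their argument rests on a topological lemma, according to which the configurations passing this check form an open set. We give a short proof of the full theorem that needs no such lemma: the checked map is an involution by construction, and countable additivity turns local preservation of volume into global preservation. The same argument shows that it is enough to check the endpoints of the trajectory. For the implicit midpoint and generalized Störmer--Verlet schemes, it extends to arbitrary Borel measurable solvers.
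\end{abstract}

\section{Introduction}

A basic task in molecular simulation and in Bayesian statistics is to compute averages with respect to a probability measure known up to normalization. Hamiltonian Monte Carlo (HMC)~\cite{DKPR} and its generalized version (GHMC)~\cite{Horowitz} do so by running a Markov chain on positions~$q$ and momenta~$p$ whose invariant measure is
\begin{equation}
  \label{eq:mu}
  \mu(\rmd q\,\rmd p)=Z^{-1}\rme^{-H(q,p)}\,\rmd q\,\rmd p .
\end{equation}
A move consists of a numerical integration of Hamilton's equations followed by a reversal of the momenta, and is submitted to a Metropolis test on the energy. The test is exact provided that the move is an involution which preserves the Lebesgue measure.

When $H$ is not separable, as in Riemannian manifold HMC~\cite{GC}, the usual symplectic integrators are implicit. The move is then defined only where a solver finds a solution, and it need not be an involution, since the solver may select another solution on the way back. A remedy was introduced for sampling on submanifolds by Zappa, Holmes-Cerfon and Goodman~\cite{ZHG}: run the solver backwards, and stay in place unless it returns to the starting point. Lelièvre, Rousset and Stoltz~\cite{LRS} analyzed this check for constrained HMC. The main theorem of Lelièvre, Santet and Stoltz~\cite[Propositions~5, 7, 8 and~9]{LSS} covers general Hamiltonians and general implicit schemes. It states that the checked move is an involution of the whole phase space, that it preserves the Lebesgue measure, and that HMC and GHMC built on it leave $\mu$ invariant, whatever the time step.

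In both~\cite{LRS} and~\cite{LSS}, most of the proof is spent on showing that the set~$\calB$ of configurations passing the check is open, in order to change variables on it (see \cite[Lemma~2.3]{LRS} and \cite[Lemma~6 and Section~6.2]{LSS}). One follows a path until the check first breaks down, extracts a limit of normalized differences between two solutions, and obtains from a Taylor expansion a null vector of an invertible matrix. Noble, De Bortoli and Durmus~\cite{NDD}, who independently introduced such a check for barrier HMC, assume that the numerical map is locally a $\calC^1$ involution.

\paragraph{Main results.}
We observe that the topology of $\calB$ is irrelevant. Variables can be changed on small open subsets of the domain of the solver, whose union contains $\calB$. The only role of the check is to prevent the resulting pieces from overlapping and to make the move its own inverse.
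\begin{itemize}
  \item We prove the theorem of~\cite{LSS} in full (Propositions~\ref{prop:involution} and~\ref{prop:unbiased}). Beyond basic measure theory, the proof uses only the implicit and inverse function theorems and the change of variables formula for diffeomorphisms. One hypothesis of~\cite{LSS}, the reversibility of the numerical scheme, is not needed. For the implicit midpoint rule (IMR) and the generalized Störmer--Verlet scheme (GSV), the remaining hypothesis on the Jacobian follows from the chain rule (Proposition~\ref{prop:jacobian}).
  \item The check of~\cite{LSS} compares all intermediate configurations, which is what the openness lemma requires. We show that comparing endpoints suffices, and that for IMR and GSV the solver may then be any Borel selection of solutions (Proposition~\ref{prop:endpoint}). No proof through openness can give this: the set passing the endpoint check can be nowhere dense and have positive measure (Remark~\ref{rem:cantor}).
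\end{itemize}

The tools are classical, and what we claim is only that they make the openness lemma unnecessary. Cutting a bijection into countably many measure-preserving pieces is a standard device of ergodic theory. It is used for instance by Tran, Kleppe and Bou-Rabee~\cite{TKB} for explicit leapfrog maps with locally adapted step sizes. Close in spirit is also the work of Lelièvre, Stoltz and Zhang~\cite{LSZ} on multiple projections onto submanifolds, which uses local branches of solutions, Sard's theorem, and a set of reversible pairs that is only assumed measurable. Our treatment of the Metropolis test is the usual one for involutions, see Tierney~\cite{Tierney} and Andrieu, Lee and Livingstone~\cite{ALL}. That theory starts from an involution and its action on the reference measure, so it does not provide Proposition~\ref{prop:involution}.

As in~\cite{LSS}, unbiasedness means invariance of $\mu$, and the implicit equations and the check are understood in exact arithmetic. We do not discuss ergodicity, nor the separate results of~\cite{LSS} on consistency with Langevin dynamics.

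\paragraph{Outline of the work.}
Section~\ref{sec:flows} defines the checked move and establishes its two properties. Section~\ref{sec:hmc} deduces unbiasedness, which completes the proof of the theorem. Section~\ref{sec:practical} deals with IMR and GSV, with the endpoint check, and with openness. One proof from that section is deferred to Section~\ref{sec:proof}.

\section{Numerical flows and the reversibility check}
\label{sec:flows}

We recall the framework of~\cite{LSS} in Section~\ref{sec:setting} and study the checked move in Section~\ref{sec:check}. The configuration space is $\calX=\calO\times\bbR^m\subset\bbR^d$, where $\calO\subset\bbR^m$ is open and $d=2m$. We write $|E|$ for the Lebesgue measure of a set~$E$ and $\nabla f$ for the Jacobian matrix of a vector-valued map~$f$. The time step $\Delta t>0$ is arbitrary and is omitted from the notation.

\subsection{Schemes, solvers and flows}
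\label{sec:setting}

A \emph{numerical scheme} with $k\geqslant1$ stages is a $\calC^1$ map $\Phi\colon\calX\times\calX^k\to\bbR^{dk}$. A solution $y=(x_1,\dots,x_k)$ of $\Phi(x,y)=0$ describes a move from $x$ to $x_k$ through $x_1,\dots,x_{k-1}$.

\begin{definition}[Solver and flow]
\label{def:solver}
A \emph{solver} for $\Phi$ is a continuous map $\chi=(\chi_1,\dots,\chi_k)$ from a nonempty open set $\calA\subset\calX$ to $\calX^k$ such that, for every $x\in\calA$, one has $\Phi(x,\chi(x))=0$ and $\nabla_y\Phi(x,\chi(x))$ is invertible. Its \emph{flow} is $\varphi=\chi_k$.
\end{definition}

By the implicit function theorem, the zeros of $\Phi$ near $(x,\chi(x))$ form the graph of a $\calC^1$ function of the first variable. Being continuous, $\chi$ agrees with this function near $x$. Hence $\chi$ is $\calC^1$.

\begin{assumption}
\label{ass:jacobian}
The map $S\colon\calX\to\calX$ is a $\calC^1$ involution with $|\det\nabla S|=1$, and $|\det\nabla\varphi|=1$ on $\calA$.
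\end{assumption}

The standard choice is the momentum reversal $S(q,p)=(q,-p)$. We introduce the unchecked move, the computed trajectory and the reversal of trajectories:
\[
  \psi=S\circ\varphi,\qquad \gamma(x)=(x,\chi(x)),\qquad R(x_0,\dots,x_k)=(S(x_k),\dots,S(x_0)).
\]
Thus $R\circ R=\id$, and the reversed trajectory $R(\gamma(x))$ starts at $\psi(x)$. The scheme is called \emph{$S$-reversible} if $R$ maps the zero set of $\Phi$ to itself. Assumptions~1 and~2 of~\cite{LSS} amount to Assumption~\ref{ass:jacobian} together with $S$-reversibility.

\subsection{The checked move is a measure-preserving involution}
\label{sec:check}

The backward run is possible on the open set $\calU=\{x\in\calA:\psi(x)\in\calA\}$. It passes the check if it reproduces the forward trajectory in reverse. The checked move $T$ is accordingly defined by
\begin{equation}
  \label{eq:T}
  \calB=\bigl\{x\in\calU:\ \gamma(\psi(x))=R(\gamma(x))\bigr\},\qquad
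  T(x)=\begin{cases}\psi(x)&\text{if }x\in\calB,\\ x&\text{if }x\in\calX\setminus\calB.\end{cases}
\end{equation}
These are the set $\calB_{\Delta t}$ and the map $\psi^{\mathrm{rev}}_{\Delta t}$ of~\cite{LSS}.

\begin{proposition}
\label{prop:involution}
Under Assumption~\ref{ass:jacobian}, the map $T\colon\calX\to\calX$ is a Borel involution which preserves the Lebesgue measure.
\end{proposition}

\begin{proof}
\emph{Involution.} The set $\calB$ is Borel, since it is the subset of $\calU$ on which two continuous maps agree. Hence $T$ is Borel. Let $x\in\calB$ and $x'=\psi(x)$. Applying $R$ to $\gamma(x')=R(\gamma(x))$ gives
\[
  \gamma(x)=R(\gamma(x')).
\]
The first component of this identity reads $x=\psi(x')$, and the whole identity then says that $x'\in\calB$. So $T(T(x))=x$, which is also true for $x\notin\calB$.

\emph{Preservation of the measure.} We have $|\det\nabla\psi|=1$ on $\calA$. By the inverse function theorem, and since $\bbR^d$ has a countable base, $\calA$ is a union of open sets $V_1,V_2,\dots$ on each of which $\psi$ is a $\calC^1$ diffeomorphism onto an open set. Cut a Borel set $E\subset\calX$ into the disjoint Borel pieces
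\[
  E_0=E\setminus\calB,\qquad E_n=(E\cap\calB\cap V_n)\setminus(V_1\cup\dots\cup V_{n-1}),\quad n\geqslant1.
\]
Then $T(E_0)=E_0$, and $|T(E_n)|=|\psi(E_n)|=|E_n|$ for $n\geqslant 1$ by the change of variables formula on~$V_n$. The sets $T(E_n)$ are disjoint because $T$ is injective. Therefore
\[
  |T^{-1}(E)|=|T(E)|=\sum_{n\geqslant0}|T(E_n)|=\sum_{n\geqslant0}|E_n|=|E|. \qedhere
\]
\end{proof}

Since $S$ is a diffeomorphism with $|\det\nabla S|=1$, the checked flow $\varphi^{\mathrm{rev}}=S\circ T$ also preserves the Lebesgue measure, and it satisfies $S\circ\varphi^{\mathrm{rev}}\circ S\circ\varphi^{\mathrm{rev}}=T\circ T=\id$ on $\calX$.

\section{Unbiased HMC and GHMC schemes}
\label{sec:hmc}

We now describe the two algorithms and show that they preserve $\mu$. The Hamiltonian $H\colon\calX\to\bbR$ is Borel and even in $p$, with $Z=\int_\calX\rme^{-H}<+\infty$. The \emph{Metropolis step} moves from $x$ to $T(x)$ with probability
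\[
  a(x)=\min\bigl(1,\rme^{H(x)-H(T(x))}\bigr),
\]
and otherwise stays at $x$. One iteration of Algorithms~2 and~3 of~\cite{LSS} is, respectively:
\begin{description}
  \item[HMC.] Redraw $p$ from the density proportional to $\rme^{-H(q,\cdot)}$, then perform the Metropolis step. (On the null set of positions where $\rme^{-H(q,\cdot)}$ is not integrable, keep $p$.)
  \item[GHMC.] Refresh $p$ partially, perform the Metropolis step, replace $p$ by $-p$, and refresh $p$ partially again. As in~\cite{LSS}, the partial refreshment is a Markov kernel chosen to preserve $\mu$.
\end{description}

\begin{proposition}
\label{prop:unbiased}
Under Assumption~\ref{ass:jacobian}, the Metropolis step is reversible with respect to $\mu$, and $\mu$ is invariant for both HMC and GHMC.
\end{proposition}

\begin{proof}
The transition operator of the Metropolis step is $Pf=f+a\,(f\circ T-f)$. The integrable function $w=a\,\rme^{-H}=\min(\rme^{-H},\rme^{-H\circ T})$ satisfies $w\circ T=w$. For bounded Borel functions $f$ and~$g$,
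\[
  Z\int_\calX g\,(Pf-f)\,\rmd\mu=\int_\calX w\,g\,(f\circ T)\,\rmd x-\int_\calX w\,g\,f\,\rmd x .
\]
By Proposition~\ref{prop:involution}, we may replace $x$ by $T(x)$ in the first integral on the right, which exchanges $f$ and~$g$. Hence $\int g\,Pf\,\rmd\mu=\int f\,Pg\,\rmd\mu$. This is reversibility, and the choice $g=1$ gives invariance.

Every other step preserves $\mu$ as well: the redrawing of $p$ by Fubini's theorem, the change of sign because $H$ is even in $p$, and the partial refreshment by definition. So do the compositions of these steps.
\end{proof}

\section{Practical schemes and weaker checks}
\label{sec:practical}

This section is not used in the proof above. We verify Assumption~\ref{ass:jacobian} for IMR and GSV in Section~\ref{sec:examples}, weaken the requirements on the check and on the solver in Section~\ref{sec:endpoint}, and return to openness in Section~\ref{sec:open}.

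\subsection{The implicit midpoint and Störmer--Verlet schemes}
\label{sec:examples}

Let $H$ be $\calC^2$ on an open set $\Omega\supset\calX$. For IMR to be defined, $\Omega$ should also contain the midpoints of pairs of points of $\calX$. Set $\tau=\Delta t/2$ and $J=\left(\begin{smallmatrix}0&\rmI_m\\-\rmI_m&0\end{smallmatrix}\right)$. We call \emph{elementary step} from $x=(q,p)$ to $x'=(q',p')$ any of the three relations
\begin{align*}
  \text{midpoint:}\quad & x'=x+2\tau J\nabla H\bigl((x+x')/2\bigr),\\
  \text{Euler B:}\quad & x'=x+\tau J\nabla H(q,p'),\\
  \text{Euler A:}\quad & x'=x+\tau J\nabla H(q',p).
\end{align*}
IMR is one midpoint step ($k=1$), and GSV is an Euler~B step followed by an Euler~A step ($k=2$).

Each step becomes explicit in terms of the point $z$ at which $\nabla H$ is evaluated. This is the parametrization familiar from generating functions~\cite[Section~VI.5]{HLW}. Namely, $x=F(z)$ and $x'=G(z)$ for the following $\calC^1$ maps $F,G\colon\Omega\to\bbR^d$:
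\[
\begin{array}{llll}
\toprule
 & z & F(z) & G(z)\\
\midrule
\text{midpoint} & (x+x')/2 & z-\tau J\nabla H(z) & z+\tau J\nabla H(z)\\
\text{Euler B} & (q,p') & z+\tau\,(0,\nabla_qH(z)) & z+\tau\,(\nabla_pH(z),0)\\
\text{Euler A} & (q',p) & z-\tau\,(\nabla_pH(z),0) & z-\tau\,(0,\nabla_qH(z))\\
\bottomrule
\end{array}
\]
In all three cases,
\begin{equation}
  \label{eq:det}
  \det\nabla F=\det\nabla G\quad\text{on }\Omega .
\end{equation}
For the midpoint step, with $M=\nabla^2H(z)$, transposition and then conjugation by $J$ give $\det(\rmI_d-\tau JM)=\det(\rmI_d+\tau MJ)=\det(\rmI_d+\tau JM)$. For the Euler steps, both Jacobian matrices are block triangular. With $L=(\partial_{q_i}\partial_{p_j}H(z))_{i,j}$, both determinants equal $\det(\rmI_m+\tau L)$ for Euler~B, and $\det(\rmI_m-\tau L)$ for Euler~A.

\begin{proposition}
\label{prop:jacobian}
The flow of any solver for IMR or GSV satisfies $\det\nabla\varphi=1$. Hence Propositions~\ref{prop:involution} and~\ref{prop:unbiased} apply to these schemes, with $S$ the momentum reversal, for every time step.
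\end{proposition}

\begin{proof}
Set $\chi_0=\id$. The point $z_j$ of the $j$-th step is a linear function of $(\chi_{j-1},\chi_j)$, so it is $\calC^1$ on~$\calA$. Since $\chi_{j-1}=F\circ z_j$ and $\chi_j=G\circ z_j$, the chain rule and~\eqref{eq:det} give $\det\nabla\chi_j=\det\nabla\chi_{j-1}$. Thus $\det\nabla\chi_k=\det\nabla\chi_0=1$.
\end{proof}

\subsection{Checking the endpoints only}
\label{sec:endpoint}

Let
\[
  \Bend=\{x\in\calU:\ \psi(\psi(x))=x\},
\]
and define $\Tend$ as in~\eqref{eq:T}, with $\Bend$ in place of $\calB$. Every configuration which passes the full check passes this one.

\begin{proposition}
\label{prop:endpoint}
The conclusions of Propositions~\ref{prop:involution} and~\ref{prop:unbiased} hold for $\Tend$ in each of the following cases.
\begin{itemize}
  \item[(i)] The map $\varphi$ is the flow of a solver, and Assumption~\ref{ass:jacobian} holds.
  \item[(ii)] The Hamiltonian is as in Section~\ref{sec:examples}, $S$ is the momentum reversal, and $\varphi\colon\calA\to\calX$ is a Borel map on a Borel set $\calA\subset\calX$ such that every $x\in\calA$ is joined to $\varphi(x)$ by a finite chain of elementary steps.
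\end{itemize}
\end{proposition}

The proof is given in Section~\ref{sec:proof}. In case~(ii), the solver may jump from one solution to another and may return degenerate solutions. The trajectory may also consist of many IMR or GSV steps, with a single comparison at the end of the round trip.

\subsection{Openness of the set of reversible configurations}
\label{sec:open}

We have not needed \cite[Lemma~6]{LSS}, but the trajectory notation gives a brief proof of it too.

\begin{lemma}
If $\Phi$ is $S$-reversible for a continuous involution $S$, then $\calB$ is open and is a union of connected components of $\calU$.
\end{lemma}

\begin{proof}
The continuous maps $\gamma\circ\psi$ and $R\circ\gamma$ send $\calU$ into the zero set of $\Phi$, and have the same first component $\psi$. Suppose that they agree at $x$. Near their common value $\gamma(\psi(x))$, a zero of $\Phi$ is determined by its first component, so they agree near $x$. Thus $\calB$ is open, and it is closed in $\calU$ by continuity.
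\end{proof}

\begin{remark}
\label{rem:cantor}
The lemma is false for $\Bend$, even under all the hypotheses of~\cite{LSS}. Take $\calX=\bbR^2$, $k=2$ and $S$ the momentum reversal. Let $K=-K\subset\bbR$ be a Cantor set of positive measure, and let $u$ be a smooth even function whose zero set is $K$. The scheme
\[
  \Phi(q,p,q_1,p_1,q_2,p_2)=\bigl(q_1,\ p_1^2-1,\ q_2-q-p-p_1u(p),\ p_2-p\bigr)
\]
is $S$-reversible, and $\det\nabla_y\Phi=2p_1$. The map $\chi(q,p)=(0,1,q+p+u(p),p)$ is a solver on $\bbR^2$ which satisfies Assumption~\ref{ass:jacobian}. Here $\psi(\psi(q,p))=(q+2u(p),p)$, so that $\Bend=\bbR\times K$ is nowhere dense and has positive measure.
\end{remark}

\section{Proof of Proposition~\ref{prop:endpoint}}
\label{sec:proof}

In both cases $\Bend$ is Borel, it is mapped into itself by $\psi$, and $\psi\circ\psi=\id$ on it. So $\Tend$ is a Borel involution. It remains to show that it preserves the Lebesgue measure, since the proof of Proposition~\ref{prop:unbiased} uses nothing else about the move.

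\paragraph{Case (i).} The second part of the proof of Proposition~\ref{prop:involution} applies without change, with $\Bend$ and $\Tend$ in place of $\calB$ and $T$.

\paragraph{Case (ii).} For each of the three elementary steps, use~\eqref{eq:det} and the inverse function theorem to cover $\{z\in\Omega:\det\nabla G(z)\neq0\}$ by countably many open sets $V$ on which both $F$ and $G$ are diffeomorphisms onto open sets. Let $\calG=\{g_1,g_2,\dots\}$ consist of the identity, the map $S$, all the maps $G\circ(F|_V)^{-1}$, and their finite compositions, each taken on its natural domain. By~\eqref{eq:det}, every $g\in\calG$ is a $\calC^1$ diffeomorphism between open sets with $|\det\nabla g|=1$.

Sard's theorem~\cite{Sard} states that a $\calC^1$ map from an open subset of $\bbR^d$ to $\bbR^d$ sends the zeros of its Jacobian determinant to a null set. The union $C$ of the three sets $G(\{\det\nabla G=0\})$ is therefore null, and so is
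\[
  N=\bigcup_{g\in\calG}g(C\cap\operatorname{dom}g).
\]
An elementary step from $x$ to $x'$ either has $x'\in C$, or has $x'=g(x)$ for some $g\in\calG$. Consider a chain from $x\in\calA$ to $\varphi(x)$. If no step lands in $C$, then $\psi(x)=g(x)$ for some $g\in\calG$. Otherwise, starting from the last step which lands in $C$, we find that $\psi(x)\in N$. As $\id\in\calG$, it follows that for every $x\in\calX$, either $\Tend(x)\in N$ or $\Tend(x)=g_n(x)$ for some $n$.

Given a Borel set $E\subset\calX$, let $E_n$ be the set of $x\in E$ for which $n$ is the least index such that $x\in\operatorname{dom}g_n$ and $\Tend(x)=g_n(x)$. These sets are Borel and disjoint, and $\Tend(E)\subset N\cup\bigcup_n g_n(E_n)$. Hence
\[
  |\Tend(E)|\leqslant\sum_{n\geqslant1}|g_n(E_n)|=\sum_{n\geqslant1}|E_n|\leqslant|E| .
\]
As in Schwartz's proof of the change of variables formula~\cite{Schwartz}, the opposite inequality comes from applying this one to the inverse map. Here the inverse is $\Tend$ itself: replacing $E$ by the Borel set $\Tend(E)=(\Tend)^{-1}(E)$ gives $|E|\leqslant|\Tend(E)|$. Thus $|(\Tend)^{-1}(E)|=|E|$. \qed

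\end{document}
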